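# The Price of Unknown Active Dimensions: A Nearly Tight Reduction for Shift-Invariant Noisy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for high-dimensional Bayesian optimization suppose that only $k$ of the $D$ inputs affect the objective. We ask how many additional evaluations it costs not to know which ones. We propose Promote, a wrapper that runs an arbitrary $k$-dimensional optimizer on a growing set of dimensions selected from the data. Suppose that the domain is a torus or a power of a finite abelian group, that the noise is Gaussian with known variance, and that the function class or prior is invariant under shifts and permutations of the inputs. At constant failure probability, Promote inherits the guarantee of any $n$-evaluation optimizer that is told the active dimensions. It uses $O(kn\log^3(2kn))$ evaluations for every $D$.

The factor $k$ is nearly optimal. For every $\gamma\in(0,1)$, all large $k$, and $D\ge k^2$, we construct such a class that requires a factor $k^{1-\gamma}$. Without shift invariance, the overhead remains polynomial on any fixed finite alphabet, after adding the cost of measuring one function value accurately. On a continuous box it can be exponential.

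## 1 Introduction

Bayesian optimization (BO) is routinely applied to problems with hundreds of parameters, in the hope that few of them matter. If an expert named the $k$ active parameters, one could discard the others and use the best available low-dimensional method. Subspace embeddings, sparse priors, and screening tests all try to approach this informed optimizer without the expert.

BAxUS [1] groups the input dimensions into random bins and splits the bins as data accumulates. Its embedding succeeds if the active dimensions fall into distinct bins. This leaves two ways to reuse a low-dimensional method. With $k$ bins, the success probability is about $e^{-k}$ for large $D$, so exponentially many restarts are needed. With about $k^2$ bins, success is likely, but the optimizer faces $k^2$ dimensions, and its cost may be exponential in that number. The authors of [1] suggest that learning the target space from the data could do substantially better.

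We determine how much better for shift-invariant problems with noise. The difficulty is that one cannot simply identify the active dimensions first. A dimension may matter only in a small region that the optimizer reaches late, and many dimensions may each have an effect far below the noise level. We assume no smoothness and no minimum effect size.

Our results are as follows.

1. **A black-box reduction.** For shift-invariant classes and priors, Promote matches any informed optimizer with an overhead of $\tilde O(k)$, independently of $D$ (Theorem 1). A variant needs no guess of $k$ (Corollary 2).
2. **A nearly matching lower bound.** Some shift-invariant classes force an overhead of $k^{1-\gamma}$ on every algorithm. This holds for informed budgets between $k$ and $\exp(k^{\gamma/8})$, so the overhead cannot be replaced by an additive polynomial in $k$ (Theorem 3).
3. **The role of shift invariance.** Without it, the overhead on a fixed alphabet of $q$ letters is $\tilde O(k^{(q+1)/2})$, after adding the cost of one accurate measurement. It can be $\Omega(k^{(q-1)/2})$, and on the box it can be of order $k^k/k!$ (Theorems 2 and 4).

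Section 2 gives the model and related work, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 discusses limitations. The appendices contain all proofs.

## 2 Background

We minimize a function $f:\Sigma^D\to\mathbb R$ of the form
$$f(x)=g(x_{i_1},\dots,x_{i_k}),$$
where $g$ is measurable and bounded below, and the distinct indices $i_1,\dots,i_k$ are unknown. We call these dimensions *active*. Since $g$ may ignore some arguments, $k$ need only be an upper bound on the effective dimensionality.

An evaluation returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma\ge0$ known. An optimizer is an adaptive, possibly randomized procedure that finally recommends a point. The point $x$ is *$\varepsilon$-optimal* if $f(x)\le\inf f+\varepsilon$. An *informed* optimizer evaluates $g$ directly on $\Sigma^k$.

**Definition 1 (Symmetric and shift-invariant classes).** A class $\mathcal G$ of functions on $\Sigma^k$ is *symmetric* if it is closed under permuting the arguments. Let $\Sigma$ be the circle $\mathbb T=\mathbb R/\mathbb Z$ or a finite abelian group. A symmetric class is *shift-invariant* if it is also closed under $g\mapsto g(\cdot+\theta)$ for all $\theta\in\Sigma^k$. A prior is shift-invariant if both operations preserve it.

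Symmetry means that the informed optimizer is told the set of active dimensions but not their roles. Shift-invariant examples include Lipschitz and additive functions on the torus, quadratic functions of bits, and periodic stationary Gaussian processes with exchangeable length scales. For bits, this is the invariance of unbiased black-box search [17].

A problem on $[-1,1]^D$ becomes one on $\mathbb T^D$ by substituting $x_i=\cos(2\pi t_i)$. This preserves the infimum, the active dimensions, and any additive decomposition, and it multiplies Lipschitz constants by at most $2\pi$. Theorem 1 then compares with informed optimizers that tolerate an unknown shift of $t$.

**Random embeddings.** REMBO [2], HeSBO [3], and ALEBO [4] optimize in a fixed random subspace. BAxUS [1] and Qian et al. [5] adapt its dimensionality. With $d$ bins, the HeSBO embedding separates the active dimensions with probability $\prod_{i<k}(1-i/d)$, and the balanced bins of BAxUS do at least as well [1].

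**Variable selection.** Chen et al. [6] and Hellsten et al. [7] screen groups of inputs before optimizing, and SAASBO [8] places a sparse prior on inverse length scales. Guarantees with weak or no dependence on $D$ are known for particular settings, including Gaussian processes [6], Hölder functions [9], and stationary points of smooth functions [10]. We are not aware of an earlier reduction with polynomial overhead for arbitrary optimizers under noise, or of a corresponding lower bound.

**Learning with irrelevant attributes.** The closest conceptual predecessor is due to Blum, Hellerstein, and Littlestone [11]. They make noise-free learning algorithms attribute-efficient by maintaining a set of variables known to be relevant. Treating random bins as variables is standard in junta testing [12, 13] and implicit learning [14]. Our probe adapts an idea of Chen et al. [15], who find relevant variables of a distribution in batches from the means of random restrictions. Its random sample size is a form of Levin's work investment [16]. Theorem 2 uses the comparison between type classes and product measures from the method of types [18].

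## 3 The Promote algorithm

Let $\mathcal A$ be an informed optimizer that makes $n\ge1$ evaluations, and let $\delta\in(0,1/2]$. We call the $k$ coordinates of $\mathcal A$ *slots*.

### 3.1 A growing set of controlled bins

Promote draws a BAxUS embedding without signs, that is, a uniformly random balanced partition of the input dimensions into
$$d=\min\{D,\lceil 2k^2/\delta\rceil\}$$
bins. For $z\in\Sigma^d$, let $F(z)$ be the value of $f$ when every dimension in bin $b$ is set to $z_b$.

The algorithm maintains a growing set $S$ of *promoted* bins. Each $b\in S$ has its own slot $\pi(b)$ and an offset $\theta_b\in\Sigma$. A request $a\in\Sigma^k$ from $\mathcal A$ defines a product measure $\mu_a$ on $\Sigma^d$:
$$z_b=a_{\pi(b)}+\theta_b\ \text{ for } b\in S,\qquad z_b\ \text{ uniform on }\Sigma\ \text{ for } b\notin S.$$

The parameters are
$$\Lambda=\ln\frac{2\kappa kn}{\delta},\qquad r=\Big\lceil \frac{C_0\,\kappa k\Lambda^2}{\delta^2}\Big\rceil,\qquad \lambda=\ln\frac{8rnd}{\delta}, \tag{1}$$
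where $C_0$ is a large absolute constant. We set $\kappa=1$ until Section 3.4.

> **Algorithm 1: Promote**
>
> 1. Draw the embedding, set $S=\emptyset$, and start $\mathcal A$.
> 2. While $\mathcal A$ has a pending request $a$, perform one round:
>    - With probability $1/r$, **answer**: draw $z\sim\mu_a$, evaluate $F(z)$, and pass the observation to $\mathcal A$.
>    - Otherwise, **probe**: run Algorithm 2 on $\mu_a$. While free slots remain, add each reported bin to $S$, with a uniformly random free slot and an independent uniform offset.
> 3. When $\mathcal A$ recommends $\hat a$, return the input point given by a sample from $\mu_{\hat a}$.

As in BAxUS, the scope of the optimizer only grows, and all earlier observations are kept. The optimizer $\mathcal A$ is never restarted.

### 3.2 Finding active bins in batches

An answer can mislead $\mathcal A$ only if $F$ varies under $\mu_a$. Define $\rho(y,y')=\min\{1,(y-y')^2/\sigma^2\}$ if $\sigma>0$, and $\rho(y,y')=\mathbf 1[y\ne y']$ if $\sigma=0$.

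**Definition 2 (Dispersion).** The dispersion of $\mu$ is $v(\mu)=\mathbb E\,\rho(F(z),F(z'))$, where $z,z'\sim\mu$ are independent.

The probe turns dispersion into promotions. Bisection would be too slow, because the variation may be spread over many weak dimensions. We instead freeze a random subset of the bins and estimate the linear effects of all remaining bins at once.

> **Algorithm 2: Probe$(\mu)$**
>
> 1. Draw $z^+,z^-\sim\mu$ independently. For $s\in\{\pm1\}^d$, let $z^s$ take coordinate $b$ from $z^{s_b}$.
> 2. Draw a test function $\chi$. If $\sigma>0$, let $\chi(y)=\cos(\omega y/\sigma+\phi)$, with $\omega\sim\mathcal N(0,1)$ and $\phi$ uniform on $[0,2\pi)$. If $\sigma=0$, let $\chi$ assign an independent random sign to each distinct value.
> 3. Draw $p$ uniformly from $\{2^{-j}:0\le j\le\lceil\log_2k\rceil\}$. Put each unpromoted bin into a set $W$ independently with probability $p$. Fix uniform signs $s_b$ for $b\notin W$.
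> 4. Draw $L\in\{1,\dots,rn\}$ with $\mathbb P(L\ge l)=1/l$.
> 5. Repeat $L$ times: draw fresh uniform signs on $W$ and evaluate $F(z^s)$, obtaining $y$.
> 6. Report each $b\in W$ for which the average of $s_b\chi(y)$ has absolute value at least $\sqrt{2\lambda/L}$.

A probe uses at most $1+\ln(rn)$ evaluations in expectation. Call a bin active if it contains an active dimension.

**Lemma 1 (Yield of a probe).** Let $M=1+\lceil\log_2k\rceil$. A probe of $\mu_a$ reports each inactive bin with probability at most $2e^{-\lambda}$. The expected number of active bins that it reports is at least
$$\frac{v(\mu_a)}{10^4\lambda M}-\frac{k}{rn}.$$

Only $k$ active bins can be promoted. Hence the dispersion summed over all probes is $\tilde O(k)$ in expectation, whatever $\mathcal A$ requests. Answers are about $r$ times rarer than probes, so their total dispersion is small.

### 3.3 Guarantees

**Theorem 1 (Simulation of an informed optimizer).** Let $\Sigma$ be the circle or a finite abelian group, and let $\sigma\ge0$. Let $G$ be obtained from $g$ by a uniformly random permutation and an independent uniform shift of its arguments. Let $\hat a$ be the recommendation of $\mathcal A$ when it is run on $G$. For every $D\ge k$ and every placement of the active dimensions, Promote uses at most
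$$C\,\delta^{-2}\,kn\,\ln^3(2kn/\delta)$$
evaluations in expectation. Its output $\hat x$ is such that the laws of $f(\hat x)$ and $G(\hat a)$ have total variation distance at most $\delta$. Here $C$ is an absolute constant.

The theorem holds for each fixed $g$. Invariance is needed only to apply the guarantee of $\mathcal A$ to $G$.

**Corollary 1 (Transfer of guarantees).** Suppose that $\mathcal A$ finds an $\varepsilon$-optimal point with probability at least $1-\delta$ for every member of a shift-invariant class, or on average over a shift-invariant prior. Then Promote, stopped after $C\delta^{-3}kn\ln^3(2kn/\delta)$ evaluations, does so with probability at least $1-3\delta$, for every $D\ge k$.

**Corollary 2 (No guess of the dimensionality).** Suppose that an informed optimizer $\mathcal A_{k,n}$ is given for every pair $k,n$ of powers of two. There is a method that receives only $D$, a budget $T\ge2$, $\sigma$, and $\delta$, and has the following property. If the hypothesis of Corollary 1 applies to $f$ and some $\mathcal A_{k,n}$, and
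$$T\ge C'\big(\delta^{-3}kn+\sigma^2/\varepsilon^2\big)\ln^5(T/\delta),$$
then the output is $2\varepsilon$-optimal with probability at least $1-4\delta$. Here $C'$ is an absolute constant.

### 3.4 Discrete spaces without shift invariance

Let $\Sigma$ be any set of $q$ letters. Put $\psi(j)=j^j/j!$, with $\psi(0)=1$, and
$$\kappa_q(k)=\max_{k_1+\dots+k_q=k}\ \frac{\psi(k)}{\psi(k_1)\cdots\psi(k_q)}. \tag{2}$$
Stirling's formula gives $\kappa_q(k)=\Theta(k^{(q-1)/2})$ for fixed $q$. For $q\ge k$ we have $\kappa_q(k)=k^k/k!$.

We change Promote in three ways.

- There are no offsets. Under $\mu_a$, each unpromoted bin is drawn from the empirical distribution of the entries of $a$ in the free slots, or is fixed arbitrarily if no slot is free.
- We append to $\mathcal A$ another $n_0=1+\lfloor\sigma^2/\varepsilon^2\rfloor$ requests, all at its recommendation. The output is the point used to answer a uniformly random one of them.
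- In (1) we use $\kappa=\kappa_q(k)$ and replace $n$ by $n'=n+n_0$.

**Theorem 2 (Arbitrary symmetric classes).** Suppose that $\mathcal A$ finds an $\varepsilon$-optimal point with probability at least $1-\delta$ for every member of a symmetric class on $q$ letters. For every $D\ge k$, the modified algorithm finds a $2\varepsilon$-optimal point with probability at least $1-2\delta$. Its expected number of evaluations is at most
$$C\,\delta^{-2}\,\kappa_q(k)\,kn'\,\ln^3\!\big(2\kappa_q(k)kn'/\delta\big).$$

For binary inputs, the overhead relative to $n'$ is thus $\tilde O(k^{3/2})$ for every symmetric class.

## 4 Lower bounds

One might hope that an $\tilde O(1)$ overhead is possible, since an optimizer need not identify every active dimension. The next theorem rules this out.

**Theorem 3 (An almost linear overhead is necessary).** Let $\gamma\in(0,1)$, $k\ge k_0(\gamma)$, $k\le n\le\exp(k^{\gamma/8})$, and $\sigma=1$. There is a shift-invariant class of piecewise constant functions $\mathbb T^k\to[-2,2]$ with the following properties.

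1. An informed optimizer with $n$ evaluations finds a $\frac12$-optimal point of every member with probability at least $0.99$.
2. If $D\ge k^2$ and the active dimensions are unknown, every optimizer with at most $k^{1-\gamma}n$ evaluations finds a $\frac12$-optimal point with probability at most $0.01$ on some instance. This holds even if it knows $k$ and the class.

Together with Corollary 1, this shows that the worst-case overhead for noisy shift-invariant classes is $k^{1+o(1)}$ whenever $k\le n\le\exp(k^{o(1)})$ and $D\ge k^2$.

In the construction, the location of the optimum can be read from a finite difference that moves every active dimension in its own direction. An uninformed optimizer could try to assemble this difference from many other evaluations. We show that few evaluations suffice only if the active dimensions form a clique in a graph of small clique number. By Zykov's theorem [19], this is most likely for a balanced complete multipartite graph. The success probability of the BAxUS embedding therefore limits all algorithms on this class.

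**Theorem 4 (Overhead without shift invariance).** Let $\sigma=0$ and $D\ge k^2$. For every $q$, there are an integer $n$ and a symmetric class on $q$ letters such that an informed optimizer finds a minimizer with $n$ evaluations, whereas an uninformed optimizer needs at least $\kappa_q(k)n/4-1$ evaluations to find a $\frac12$-optimal point with probability $\frac12$ on every instance. The same holds for a symmetric class of smooth functions on $[-1,1]^k$, with $k^k/k!$ in place of $\kappa_q(k)$.

Without noise, restarting a BAxUS embedding with $k$ bins has overhead $O(k^k/k!)$. This simple strategy is therefore optimal on the box, up to a constant factor, if nothing beyond symmetry is assumed.

## 5 Discussion

For shift-invariant problems, choosing the target space from the data reduces the overhead of a general reduction from exponential to nearly linear in $k$. Under noise, no method does substantially better on all such problems. Every guarantee of the kind in Corollary 1 therefore extends to any number of inactive dimensions.

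The results concern axis-aligned active subspaces, exactly inactive remaining dimensions, and Gaussian noise of known variance. The constants are large, and we make no claim about empirical performance. The class in Theorem 3 is artificial, so particular smooth classes may admit a much smaller overhead. We leave open the optimal overhead for shift-invariant classes without noise, and the factor $k$ between Theorems 2 and 4.

## A Analysis of Promote

### A.1 Proof of Lemma 1

Fix $z^\pm$ and $\chi$, and define
$$h(s)=\mathbb E_\xi\,\chi\big(F(z^s)+\sigma\xi\big),\qquad \xi\sim\mathcal N(0,1).$$
Since $z^+$ and $z^-$ agree on promoted bins, $h$ depends only on the signs of the at most $k$ unpromoted active bins.

**Dispersion gives variance.** Let $\sigma>0$ and $u=(F(z^s)-F(z^{-s}))/\sigma$. Then $h(s)=e^{-\omega^2/2}\cos(\omega F(z^s)/\sigma+\phi)$. Averaging over $\phi$ and $\omega$ gives
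$$\mathbb E_\chi\big(h(s)-h(-s)\big)^2=\mathbb E_\omega\,e^{-\omega^2}(1-\cos\omega u)=\frac{1-e^{-u^2/6}}{\sqrt3}\ge\frac{\min\{1,u^2\}}{12}.$$
If $\sigma=0$, the left side equals $2\cdot\mathbf 1[F(z^s)\ne F(z^{-s})]$.

Because $\mu_a$ is a product measure, $z^s$ and $z^{-s}$ are independent samples from it. The variance of $h$ is at least the squared norm of its odd part $(h(s)-h(-s))/2$. Thus
$$\mathbb E\operatorname{Var}_s(h)\ge v(\mu_a)/48. \tag{3}$$

**Restriction gives linear effects.** Write $h(s)=\sum_A\hat h(A)\prod_{b\in A}s_b$. For $b\in W$, let $\beta_b$ be the mean of $s_bh(s)$ over the signs in $W$, with the other signs fixed. Then
$$\beta_b=\sum_{A:\,A\cap W=\{b\}}\hat h(A)\prod_{b'\in A\setminus\{b\}}s_{b'}.$$
Averaging over the fixed signs and over $W$ gives, for each $p$,
$$\mathbb E\sum_{b\in W}\beta_b^2=\sum_{A\ne\emptyset}\hat h(A)^2\,|A|\,p\,(1-p)^{|A|-1}.$$
For every $1\le|A|\le k$, one of the $M$ values of $p$ lies in $(1/(2|A|),1/|A|]$. For this value, $|A|p(1-p)^{|A|-1}\ge1/(2e)$. Together with (3), this yields
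$$\mathbb E\sum_{b\in W}\beta_b^2\ge\frac{v(\mu_a)}{96eM}. \tag{4}$$

**Linear effects give reports.** Given steps 1–4 of the probe, the $L$ values of $s_b\chi(y)$ are independent, lie in $[-1,1]$, and have mean $\beta_b$. An inactive bin has $\beta_b=0$, so Hoeffding's inequality proves the first claim.

Let $\beta_b\ne0$ and $l_b=8\lambda/\beta_b^2\ge1$. If $L\ge l_b$, then $|\beta_b|$ is at least twice the threshold, and $b$ is reported with probability at least $1-e^{-\lambda}\ge1/2$. If $l_b\le rn$, then $\mathbb P(L\ge l_b)\ge1/(2l_b)$. Whether or not $l_b\le rn$, the probability of reporting $b$ is therefore at least
$$\frac1{4l_b}-\frac1{4rn}=\frac{\beta_b^2}{32\lambda}-\frac1{4rn}.$$
Sum over the active bins in $W$, apply (4), and use $32\cdot96e<10^4$. ∎

### A.2 Proof of Theorem 1

We keep the parameter $\kappa$ in the calculation so that it also serves for Theorem 2.

**Number of evaluations.** There are $n$ answers and, in expectation, $(r-1)n$ probes. The expected cost is at most $rn(1+\ln(rn))=O(\delta^{-2}\kappa kn\Lambda^3)$.

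**Two unlikely events.** If $d=D$, no dimensions share a bin. Otherwise, two given dimensions share a bin with probability at most $(\lceil D/d\rceil-1)/(D-1)\le1/d$. Hence the active dimensions are separated except with probability $\delta/4$. Fix an embedding that separates them, and let $J$ be the set of the $k$ active bins. We regard $F$ also as a function on $\Sigma^J$.

Define the *filtered process* by discarding all reports of inactive bins. By Lemma 1, the expected number of such reports is at most $rn\cdot d\cdot2e^{-\lambda}=\delta/4$. The filtered process thus agrees with the algorithm except with probability $\delta/4$.

**Deferred decisions.** Draw in advance a uniform bijection $\pi:J\to\{1,\dots,k\}$ and a uniform $\theta\in\Sigma^J$. Reveal $(\pi(b),\theta_b)$ when $b$ is promoted. This does not change the law of the filtered process. Put
$$X(a)=(a_{\pi(b)}+\theta_b)_{b\in J},\qquad G(a)=F(X(a)).$$
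The function $G$ has the distribution stated in the theorem.

The history of the filtered process depends only on the revealed parts of $\pi$ and $\theta$. Given the history, the other parts remain uniform. For the current request $a$, it follows that
$$\operatorname{Law}\big(X(a)\mid\text{history}\big)\le\kappa\,\mu_a|_J, \tag{5}$$
where $\mu_a|_J$ is the marginal on $J$. Here $\kappa=1$, and (5) is an equality.

**Total error of the answers.** Let $a_t$ be the $t$-th request and $z_t$ the point used to answer it. In the filtered process, define
$$\mathcal E=\mathbb E\sum_{t=1}^n\rho\big(F(z_t),G(a_t)\big).$$
Let $V$ be the expected sum, over all rounds, of the dispersion of the current measure. The choice between answering and probing is independent of the past. Answers therefore contribute $V/r$ to this sum, and probes contribute $(1-1/r)V$.

Given the history, $z_t$ is independent of $X(a_t)$, so (5) implies $\mathcal E\le\kappa V/r$. Every reported active bin is a new promotion, and there are at most $k$ promotions. Summing Lemma 1 over the probes gives
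$$k\ge\frac{(1-1/r)V}{10^4\lambda M}-(r-1)n\cdot\frac{k}{rn}.$$
Consequently,
$$\mathcal E\le\frac{2\cdot10^4\,\kappa k\lambda M}{r-1}\le\frac{\delta^2}{4}. \tag{6}$$
The last inequality holds for a sufficiently large $C_0$, because $M=O(\Lambda)$ and $\lambda=O(\Lambda+\ln C_0)$.

**Comparison with an informed run.** The *ideal process* is the filtered process, except that the observation passed to $\mathcal A$ has mean $G(a_t)$ instead of $F(z_t)$. In this process, $\mathcal A$ performs an ordinary run on $G$.

The *hybrid process* follows the filtered process until the first $t$ with $|F(z_t)-G(a_t)|>\sigma$. From that answer on, it follows the ideal process. We compare laws of complete trajectories, including $\pi$ and $\theta$.

A switch contributes $1$ to the sum defining $\mathcal E$. The filtered and hybrid processes therefore have total variation distance at most $\mathcal E$. If $\sigma=0$, the hybrid and ideal processes coincide. If $\sigma>0$, they differ only in the means of the Gaussian answers before the switch. The chain rule gives
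$$\mathrm{KL}(\text{hybrid}\,\|\,\text{ideal})=\mathbb E\sum_{t\text{ before the switch}}\frac{(F(z_t)-G(a_t))^2}{2\sigma^2}\le\frac{\mathcal E}{2},$$
since the hybrid and filtered processes agree before the switch. By Pinsker's inequality and (6), the filtered and ideal processes have distance at most
$$\mathcal E+\tfrac12\sqrt{\mathcal E}\le3\delta/8. \tag{7}$$

**The recommendation.** Equality in (5) also holds for $\hat a$. In the filtered process, $f(\hat x)$ thus has the same law as $G(\hat a)$. Adding the probabilities of the two unlikely events to (7) gives a total distance of at most $7\delta/8$. ∎

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, the function $G$ belongs to the class, or follows the prior, and $\inf G=\inf f$. By Theorem 1, the algorithm fails with probability at most $2\delta$. By Markov's inequality, it exceeds the stated budget with probability at most $\delta$.

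For Corollary 2, there are at most $P=(1+\log_2T)^2$ pairs of powers of two with $k\le\min\{T,D\}$ and $n\le T$. Run Promote for each pair, stopping it after $\lfloor T/(2P)\rfloor$ evaluations. Evaluate each resulting candidate $\lfloor T/(2P)\rfloor$ times, and return the one with the smallest average.

For large $C'$, the suitable pair receives the budget of Corollary 1, so some candidate is $\varepsilon$-optimal with probability at least $1-3\delta$. A Gaussian tail bound and a union bound show that all averages have error at most $\varepsilon/2$, except with probability $\delta$. ∎

### A.4 Proof of Theorem 2

Follow Section A.2 with $X(a)=(a_{\pi(b)})_{b\in J}$. We first verify (5).

Suppose that $u\ge1$ slots are free and that the entries of $a$ in them have letter counts $u_1,\dots,u_q$. Given the history, the unpromoted part of $X(a)$ is uniform on the $u!/\prod_ju_j!$ words with these counts. Under $\mu_a$, each such word has probability $\prod_j(u_j/u)^{u_j}$. The density ratio is therefore $\psi(u)/\prod_j\psi(u_j)$.

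The quotient $\psi(j+1)/\psi(j)$ increases with $j$. Increasing one of the counts thus cannot decrease the density ratio, which is consequently at most $\kappa_q(k)$. For $u=0$, (5) is immediate. Hence (6) and (7) hold.

An appended request with $|F(z_t)-G(\hat a)|>\varepsilon$ contributes at least $1/n_0$ to the sum defining $\mathcal E$. The expected number of such requests is at most $n_0\mathcal E$, so the selected one has this property with probability at most $\mathcal E\le\delta/8$. In the ideal process, $\hat a$ fails to be $\varepsilon$-optimal with probability at most $\delta$. The total failure probability is at most $\delta+7\delta/8+\delta/8$. ∎

## B Proof of Theorem 3

The notation in this appendix is local. Asymptotic statements refer to $k\to\infty$ with $\gamma$ fixed, uniformly over the allowed $n$ and $D$. Set
$$p=\lceil4/\gamma\rceil,\qquad B=2\lceil\log_2(kn)\rceil,\qquad H=2\cdot4^p(B+1),\qquad \Delta^2=\frac{2\ln(300H)}{\lfloor n/H\rfloor}.$$
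Since $n\ge k$ and $H=O(\log n)$, we have $\Delta\le1/8$ for large $k$.

### B.1 The function class

We first use the alphabet $\Gamma=\mathbb F_2^{2pk+B+1}$. A letter consists of vectors $u^1,v^1,\dots,u^p,v^p\in\mathbb F_2^k$, a word $w\in\mathbb F_2^B$, and a bit $c$.

For $x\in\Gamma^k$, let $U^j$ and $V^j$ be the $k\times k$ matrices whose rows are the fields $u^j$ and $v^j$ of the $k$ letters. Let $w(x)$ and $c(x)$ be the last two fields of the first letter. Define the *label* and the *tensor* of $x$ by
$$\ell(x)=\big(U^1,V^1,\dots,U^p,V^p,w(x)\big),\qquad K(x)=\bigotimes_{j=1}^pU^j(V^j)^{\top}.$$
The label determines the tensor. Let $E$ be the $k^p\times k^p$ identity matrix over $\mathbb F_2$, and let $h(w)=\sum_{i=1}^{B/2}w_{2i-1}w_{2i}$.

A function is specified by a word $w^*$, an arbitrary map $\eta$ from labels to $\mathbb F_2$, and, for every word $w$, a linear form $T_w$ on $k^p\times k^p$ matrices satisfying
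$$T_w(E)=h(w+w^*). \tag{8}$$
The function is
$$g(x)=-\mathbf 1[w(x)=w^*]+\Delta\,(-1)^{\eta(\ell(x))+c(x)\,T_{w(x)}(K(x))}. \tag{9}$$
A point is $\frac12$-optimal exactly when $w(x)=w^*$.

To pass to the circle, choose a distinct odd prime $P_l$ for each bit position $l$ of $\Gamma$, such that $(H+1)k\sum_l1/P_l\le1/300$. Let $P=\prod_lP_l$, and define $\iota:\mathbb T\to\Gamma$ by
$$\iota(t)_l=\big\lfloor2\{tP/P_l\}\big\rfloor,$$
where $\{\cdot\}$ is the fractional part. Our class consists of all shifts and permutations of the functions $g\circ\iota$, with $\iota$ applied to each coordinate.

For $e\in\Gamma$, the Chinese remainder theorem gives an integer $A$ with $A\equiv e_l(P_l-1)/2\pmod{P_l}$ for all $l$. Put $\alpha(e)=A/P$. Adding $\alpha(e)$ to $t$ changes $tP/P_l$ by $e_l(\frac12-\frac1{2P_l})$ modulo one. Hence, for uniform $t$,
$$\mathbb P\big(\iota(t+\alpha(e))\ne\iota(t)+e\big)\le\sum_l1/P_l. \tag{10}$$

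### B.2 The informed optimizer

The optimizer draws $t^0\in\mathbb T^k$ and $e^0\in\Gamma^k$ uniformly, and uses only points $t^0+\alpha(e^0+e)$ with $e\in\Gamma^k$. Outside the events in (10), it thereby adds chosen offsets $e$ to an unknown uniform point of $\Gamma^k$, up to an unknown permutation of the coordinates. It combines three kinds of offsets.

First, it flips the bit $c$ in every coordinate. This preserves the label, so the two exponents in (9) sum to $T_w(K)$.

Second, for any of the $2p$ vector fields, it adds the $i$-th unit vector to that field of its $i$-th coordinate, for all $i$ at once. This adds a permutation matrix $\Pi$ to the corresponding $U^j$ or $V^j$, and $\Pi$ is the same for all fields. The expression $T_w(K)$ is linear in each of these $2p$ matrices. Summing over the $4^p$ subsets of the additions therefore gives
$$T_w\big((\Pi\Pi^\top)^{\otimes p}\big)=T_w(E)=h(w+w^*).$$

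Third, it adds zero or a fixed unit vector to the field $w$ of every coordinate. Flipping one bit of the argument of $h$ changes $h$ by the partner bit. These $B+1$ values thus determine $w^0+w^*$, where $w^0$ is the word of the base point. The optimizer recommends the point with this offset in every $w$ field.

The procedure needs the sign in (9) at $H$ points. It evaluates each of them $\lfloor n/H\rfloor$ times and takes the sign of the average. There are three sources of error.

- The event in (10) occurs at one of these points or at the correct recommendation with probability at most $1/300$. For the recommendation, the correct total offset depends on $t^0$. We therefore use the bound in (10) for all offsets at once: the failure of bit $l$ requires $\{tP/P_l\}$ to lie in a fixed set of measure $1/P_l$, whatever $e$ is.
- One of the $B+1$ words equals $w^*$ with probability at most $(B+1)2^{-B}\le1/300$.
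- Otherwise, some sign is misread with probability at most $H\exp(-\Delta^2\lfloor n/H\rfloor/2)=1/300$.

This proves part 1.

### B.3 Few tensors rarely sum to the identity

For $x\in\Gamma^D$ and a tuple $I=(i_1,\dots,i_k)$, write $x_I=(x_{i_1},\dots,x_{i_k})$.

**Lemma 2.** Let $D\ge k^2$, $m\ge1$, and $4p(m+1)\le k$. Fix $x_1,\dots,x_{m'}\in\Gamma^D$ with $m'\le m$. If $I$ is a uniform tuple of $k$ distinct indices, then
$$\mathbb P\Big(\sum_{t=1}^{m'}K\big((x_t)_I\big)=E\Big)\le2k^{2p(m+1)}\exp\Big(-\frac{k}{16\,m^{1/p}}\Big).$$

We use Zykov's theorem [19]: among graphs on $D$ vertices with no clique of size $d+1$, the balanced complete $d$-partite graph has the largest number of cliques of each size. By Maclaurin's inequality, that graph has at most $\binom d{k'}(D/d)^{k'}$ cliques of size $k'$. So, in any graph of clique number at most $d$, the probability that $k'\le d$ independent uniform vertices are distinct and form a clique is at most
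$$\prod_{i<k'}(1-i/d)\le\exp\Big(-\frac{k'(k'-1)}{2d}\Big). \tag{11}$$

*Proof of Lemma 2.* Draw the entries of $I$ independently and uniformly. They are distinct with probability at least $1/2$. At the cost of a factor two, it suffices to bound the probability that they are distinct and the identity holds.

Let $u^j_{t,i}$ and $v^j_{t,i}$ denote the fields of the $i$-th letter of $x_t$. For $i,i'\in\{1,\dots,D\}$, define
$$\varphi^j(i,i')=\big(\mathbf 1[i=i'],\ \langle u^j_{1,i},v^j_{1,i'}\rangle,\ \dots,\ \langle u^j_{m',i},v^j_{m',i'}\rangle\big)\in\mathbb F_2^{m'+1}.$$
Consider the multilinear form $\Phi(y^1,\dots,y^p)=\sum_{t=0}^{m'}\prod_jy^j_t$. Read entry by entry, the identity says that $\Phi$ vanishes whenever each $y^j$ has the form $\varphi^j(i,i')$ with $i,i'\in I$. Hence $\Phi$ vanishes on $W_1\times\dots\times W_p$, where
$$W_j=\operatorname{span}\{\varphi^j(i,i'):i,i'\in I\}.$$

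Each $W_j$ has dimension at most $m+1$. There is therefore a set $Q$ of $2p(m+1)$ positions of $I$ whose entries already generate all the spaces $W_j$. We take a union bound over the at most $k^{2p(m+1)}$ choices of $Q$.

Fix $Q$ and condition on its entries. Let $W_j$ now denote the spaces that these entries generate. We may assume that $\Phi$ vanishes on their product, since otherwise this $Q$ contributes nothing.

Call $C\subseteq\{1,\dots,D\}$ *$j$-compatible* if $\varphi^j(i,i')\in W_j$ for all $i,i'\in C$. If $C_j$ is $j$-compatible for every $j$, the vanishing of $\Phi$ gives
$$\sum_{t=1}^{m'}\ \bigotimes_{j=1}^p\big(\langle u^j_{t,i},v^j_{t,i'}\rangle\big)_{i,i'\in C_j}=\text{the identity of order }\prod_j|C_j|.$$
Each summand has rank at most $k^p$, so $\prod_j|C_j|\le mk^p$. Thus there is an index $j$, determined by the conditioning, for which all $j$-compatible sets have size at most $d=\lfloor m^{1/p}k\rfloor$.

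Join two distinct indices if they form a $j$-compatible set. This graph has clique number at most $d$. On the event being counted, the $k'\ge k/2$ entries of $I$ outside $Q$ form a clique in it. They are still independent and uniform, and $k'(k'-1)\ge k^2/8$. By (11), the probability is at most $\exp(-k/(16m^{1/p}))$. ∎

### B.4 The uninformed optimizer

We use only unshifted functions $g\circ\iota$. An optimizer on $\mathbb T^D$ then induces one on $\Gamma^D$. It suffices to bound the success probability of a deterministic optimizer on a random instance.

Choose $I$, $w^*$, and $\eta$ independently and uniformly. Choose the forms $T_w$ independently and uniformly subject to (8). Count the recommendation as a final evaluation, and set
$$N=\lfloor k^{1-\gamma}n\rfloor+1,\qquad m=\lfloor k^{1-\gamma/2}\rfloor.$$
The bound on $n$ gives $H=O(k^{\gamma/8})$ and $\ln N=O(k^{\gamma/8})$. In particular,
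$$N\Delta^2=O(k^{1-7\gamma/8}\ln k)=o(m). \tag{12}$$

Remove the indicator term from (9). This changes nothing until the optimizer first selects a point with word $w^*$. We must show that such a *hit* has probability $o(1)$ in the modified experiment. Let $y\in\mathbb R^N$ be its observations and $x_1,\dots,x_N$ its evaluation points, which are functions of $y$.

**No short combination gives the identity.** Let $\mathcal B$ be the event that some set of at most $m$ of the tensors $K((x_t)_I)$ sums to $E$. Let $\mathsf P$ be the law of $(I,y)$. Let $\mathsf Q$ be the law under which $y$ is standard Gaussian and independent of $I$. Every conditional mean is $\pm\Delta$, so the chain rule and convexity give $\mathrm{KL}(\mathsf P\|\mathsf Q)\le N\Delta^2/2$.

Under $\mathsf Q$, the evaluation points are independent of $I$. Since $m^{1/p}\le k^{\gamma/4}$, Lemma 2 and a union bound give, for large $k$,
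$$\mathsf Q(\mathcal B)\le(N+1)^m\cdot2k^{2p(m+1)}e^{-k^{1-\gamma/4}/16}\le e^{-k^{1-\gamma/4}/20}.$$
Data processing gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal B)\ln(1/\mathsf Q(\mathcal B))-\ln2$. By (12), $\mathsf P(\mathcal B)=o(1)$.

**Noisy observations amount to few exact equations.** For a label $\ell$ with word $w$ and tensor $K$, put $Z_\ell=(-1)^{T_w(K)}$. Let $Y_{\ell,c}$ be $\Delta$ times the sum of all observations made at points with label $\ell$ and bit $c$. Define
$$\beta_\ell=\tanh(Y_{\ell,0})\tanh(Y_{\ell,1}).$$
These quantities are functions of $(I,y)$. Up to a factor depending only on $y$, the likelihood of $y$ is
$$\prod_\ell\exp\big((-1)^{\eta(\ell)}(Y_{\ell,0}+Z_\ell Y_{\ell,1})\big).$$
Averaging over $\eta$ shows that the likelihood given $(I,w^*,T)$ is a function of $(I,y)$ times
$$\prod_\ell(1+\beta_\ell Z_\ell). \tag{13}$$

For the analysis, generate a set $R$ of labels. If $\beta_\ell Z_\ell>0$, include $\ell$ independently with probability $2|\beta_\ell|/(1+|\beta_\ell|)$. Otherwise, omit it.

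Multiply (13) by the probability of obtaining a given $R$. An omitted label contributes $1-|\beta_\ell|$, whatever the value of $Z_\ell$. An included label contributes $2|\beta_\ell|\,\mathbf 1[Z_\ell=\operatorname{sign}\beta_\ell]$. The posterior of $(w^*,T)$ given $(I,y,R)$ is therefore the prior conditioned on the linear equations
$$Z_\ell=\operatorname{sign}\beta_\ell,\qquad\ell\in R. \tag{14}$$

The size of $R$ satisfies
$$\mathbb E|R|\le2\,\mathbb E\sum_\ell|\beta_\ell|\le\mathbb E\sum_{\ell,c}\tanh^2(Y_{\ell,c}).$$
Each evaluation changes one sum $Y_{\ell,c}$ by $\pm\Delta^2+\Delta\xi$, where $\xi$ is a fresh standard Gaussian. The first derivative of $\tanh^2$ is at most $1$ in absolute value, and its second derivative is at most $2$. By Taylor's theorem, one evaluation increases the right side by at most $\Delta^2+\Delta^4+\Delta^2\le3\Delta^2$. Hence $\mathbb E|R|\le3N\Delta^2$, and (12) gives $\mathbb P(|R|>m)=o(1)$.

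**The optimum stays hidden.** Suppose that $|R|\le m$ and that $\mathcal B$ does not occur. This event is determined by $(I,y,R)$. On it, $E$ is outside the span of the tensors of the labels in $R$.

Under the prior, the restriction of each $T_w$ to that span is uniform, regardless of the value prescribed in (8). The probability of (14) thus does not depend on $w^*$, and the posterior of $w^*$ is uniform. The $N$ words that the optimizer has tried are determined by $(I,y)$. Therefore
$$\mathbb P(\text{hit})\le\mathsf P(\mathcal B)+\mathbb P(|R|>m)+N2^{-B}=o(1).$$
This proves part 2. ∎

## C Proof of Theorem 4

Let $(k_1,\dots,k_q)$ attain the maximum in (2). Take the class of functions $-\mathbf 1[x=w]$, where $w$ ranges over the $n=k!/\prod_jk_j!$ words with these letter counts. An informed optimizer evaluates all $n$ words.

For the lower bound, fix $w$ and choose the ordered active dimensions uniformly. A deterministic optimizer observes zeros until it hits $w$, so until then it follows a fixed sequence of points. Consider a point whose $D$ coordinates have letter frequencies $\nu_1,\dots,\nu_q$. Since $k$ independent uniform indices are distinct with probability at least $1/2$, this point is a hit with probability at most
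$$2\prod_j\nu_j^{k_j}\le2\prod_j(k_j/k)^{k_j}=\frac{2}{\kappa_q(k)\,n}.$$
With $N$ evaluations and one recommendation, success probability $1/2$ thus requires $N+1\ge\kappa_q(k)n/4$. Averaging extends the bound to randomized optimizers.

On the box, choose $k$ disjoint intervals and a smooth nonpositive function that is supported in their product and has minimum $-1$. Take the class of its $k!$ permutations. An informed optimizer evaluates the $k!$ candidate minimizers. A fixed point of $[-1,1]^D$ lies in the support of the hidden function with probability at most $2k^{-k}$, and the same argument applies. ∎
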